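# Luckiness without Smoothness: A Characterization of Data-Dependent Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which functions of a training sample can serve as bounds on generalization error. A function $U$ of $m$ labelled examples *passes the coin test* if, whenever any $j$ labels are replaced by coin tosses, the mean of $e^{-U}$ is exponentially small in $j$. For every such $U$ we construct a learner which uses $3m$ examples and, under every distribution, has error $O((U+\ln(1/\delta))/m)$ with probability $1-\delta$. Here $U$ is evaluated on the first $m$ examples. It need not refer to any hypothesis, and it may depend on the inputs arbitrarily. Conversely, every bound attained by any learner dominates one of this form, up to constants. Both statements hold for any finite set of labels, and for two labels we identify the best leading constant. It follows that the optimal VC rate is attainable over hierarchies chosen freely after the inputs are seen, and that luckiness functions need not be probably smooth if the learner may choose its own classifier. A linear number of extra examples is shown to be necessary.

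**Keywords:** Luckiness, Structural Risk Minimization, Data-Dependent Bounds, Random Labels, One-Inclusion Graph, Probably Approximately Correct Learning.

## 1 Introduction

Classical structural risk minimization starts from a hierarchy of hypothesis classes that is fixed before any example is drawn. Many of the signs that a sample is easy, such as a wide margin, do not come from a hierarchy of this kind. Shawe-Taylor, Bartlett, Williamson and Anthony [19] therefore allowed the sample to order the hypotheses through a *luckiness function*. They proved that luck implies small error if the function is *probably smooth*, which means roughly that luck on one sample limits the number of equally lucky dichotomies on a sample twice as long.

That work leaves a basic question open: which kinds of luck can be turned into accurate prediction? Later answers give sufficient conditions, each restricting the dependence on the data. They include smoothness on a double sample [11], exchangeability with a ghost sample [3], differential privacy [5], and stability of the hypothesis set [7]. Alon, Hanneke, Holzman and Moran [2] point out that it is unclear whether the conditions of the luckiness framework are necessary. Their partial concept classes give a complete theory, now with optimal rates [1, 22], for those properties of a sample that are inherited by its subsamples.

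We answer the question in general. The condition we find involves one sample at a time, with no distribution and no hypothesis class. It requires only that a measure of unluckiness should notice when some of the labels are replaced by noise.

Section 2 defines this test and shows that every learner gives rise to a function which passes it. Section 3 adapts two known tools. Section 4 proves the main result, Theorem 4.3: every function $U$ which passes the test is, up to a constant, an error bound for a learner using three times as many examples. Validation cannot achieve this, since $U$ need not supply a hypothesis to validate. We instead build from $U$ a new hierarchy, in which fresh data lie at a level of dimension $O(U+\ln(1/\delta))$. Section 5 finds the exact constant. Section 6 gives examples, among them arbitrary luckiness functions, and Section 7 proves that the extra examples cannot be avoided.

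Our guarantee concerns the classifier that our learner constructs, whereas [19] bounds the error of every lucky consistent hypothesis. The latter is impossible for unrestricted luckiness functions, which may favour the hypothesis that is 0 on the sample and 1 elsewhere.

Random labels have been used to diagnose complexity measures [21] and, under an assumption on the training algorithm, to certify a given classifier [8]. The nearest relatives of our main theorem are the reductions from learning to refutation of Vadhan [20] and of Kothari and Livni [13]. These concern a fixed concept class and a test against wholly random labels. They use boosting and lose a polynomial factor in the sample size; in [13], $m$ examples become $O(m^3/\epsilon^2)$. Unlike ours, those reductions are computationally efficient.

Throughout, $Y$ is a finite set of labels, $Z=X\times Y$, and $[m]=\{1,\dots,m\}$. Examples are drawn independently from an arbitrary distribution $P$ on $Z$. A classifier $h$ assigns to each input a distribution on $Y$. Its loss on $(x,y)$ is $1-h(x)(y)$, and $\mathrm{er}_P(h)$ is its expected loss. Predicting the most probable label makes $h$ deterministic and at most doubles its error. As in [19], measurability is taken for granted.

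## 2 The Coin Test

**Definition 2.1** *A random vector $y\in Y^m$ is* scrambled on $I\subseteq[m]$ *if its coordinates outside $I$ are constant and*
$$\Pr(y_i=a\mid y_j,\ j\ne i)\le 1/2\qquad\text{for all } i\in I,\ a\in Y .$$
*A function $U:Z^m\to[0,\infty]$* passes the coin test at rate $\rho\in(0,1)$ *if*
$$E\,e^{-U(x,y)}\le\rho^{|I|}$$
*for every $x\in X^m$, every $I\subseteq[m]$ and every $y$ scrambled on $I$.*

For $Y=\{0,1\}$, scrambled means exactly that the labels in $I$ are independent fair coins. In general, by averaging, the bound $1/2$ also holds when we condition on only some of the other labels. We write $w=e^{-U}$ from now on.

For instance, let $K$ be the number of training errors of some algorithm. Suppose the algorithm cannot memorize noise, in the sense that after any $j$ labels are scrambled, $\Pr(K<aj-d)\le e^{d-aj}$ for fixed $a,d>0$. Then $K+d+\ln2$ passes at rate $e^{-a}$.

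Two natural weakenings of the test do not suffice for learning. If only $I=[m]$ were tested, we could let $U$ be 0 when at most a quarter of the labels are 1, and $\infty$ otherwise. This is usually 0 on pure noise of bias $1/5$. If only the mean of $U$ had to grow with $|I|$, we could take $m$ times the parity of the labels (compare [12]). This is 0 on half of all labellings.

We shall use the following observation three times.

**Lemma 2.2** *Let $g\ge0$ be a function of an i.i.d. sample, and let $\bar g$ be its average over a group of permutations of the examples. Then $E(g/\bar g)\le1$, where $0/0=0$.*

**Proof:** The permutations preserve both $\bar g$ and the law of the sample. Hence $E(g/\bar g)=E(\bar g/\bar g)$. ∎

The easier half of the characterization says that a symmetrized hold-out estimate passes the test.

**Theorem 2.3** *Let $A$ be any learner on $n$ examples and let $0<\lambda<1$. There is a function $U$ on $Z^{2n}$, passing the coin test at rate $1-\lambda/4$, such that for every $P$ and $\delta$, with probability at least $1-\delta$ over independent $z,z'\sim P^n$,*
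$$U(zz')\le\frac{\lambda n}{1-\lambda}\,\mathrm{er}_P(A(z))+2\ln\frac2\delta .$$

**Proof:** Let $g(zz')=\prod_i\bigl(1-\lambda\,\mathrm{loss}(A(z),z'_i)\bigr)$. Let $w$ be the average of $g$ over the $2^n$ ways of swapping some of the pairs $z_i,z_i'$, and put $U=-\ln w$.

Suppose the labels are scrambled on $I$, and fix a swap which sends $a$ positions of $I$ to the second half. Condition on the first half, which fixes the classifier, and reveal these $a$ labels in turn. Each has conditional expected loss at least $1/2$, so this swap contributes at most $(1-\lambda/2)^a$. Now average over the swaps. A pair with one position in $I$ gives a factor $1-\lambda/4$. A pair with two gives $1-\lambda/2\le(1-\lambda/4)^2$. So $U$ passes the test.

For $0\le s\le1$ we have $1/(1-\lambda s)\le1+\lambda s/(1-\lambda)$. Therefore
$$E(1/g\mid z)\le\exp\bigl(\lambda n\,\mathrm{er}_P(A(z))/(1-\lambda)\bigr).$$
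Also $E(g/w)\le1$ by Lemma 2.2. Apply Markov's inequality to $1/g$ and to $g/w$. ∎

## 3 Prediction from a Hierarchy on the Sample

A *rule of size $t$* is a learner $A_t$ on $t-1$ examples which ignores their order. Its leave-one-out loss on $v\in Z^t$ is
$$\Lambda_t(v)=\sum_{i=1}^t\mathrm{loss}\bigl(A_t(v\text{ without }v_i),\,v_i\bigr).$$
A *guessing scheme* assigns to each $i\in[t]$ and $b\in Y^t$ a distribution $p_i(b)$ on $Y$ which does not depend on $b_i$. Its cost on $b$ is $\sum_i(1-p_i(b)(b_i))$.

Let $B$ be a symmetric function on $Z^t$, and suppose that for each $u\in X^t$ some scheme costs at most $B(u,b)$ on every $b$. Then there is a rule with $\Lambda_t\le B$: arrange the training points and the query in a uniformly random order, and use the scheme's guess for the query.

A nonempty set $C\subseteq Y^I$ is a *pseudo-cube* if, for every $b\in C$ and $i\in I$, some member of $C$ differs from $b$ exactly at $i$. The *dimension* of $V\subseteq Y^t$ is the largest $|I|$ for which the restriction $V_{|I}$ contains a pseudo-cube [4]. For two labels this is the VC dimension.

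The first lemma is a form of the one-inclusion strategy [10] which serves all levels of a hierarchy at once. Its proof combines the spanning lemma of Hanneke, Meng, Moran and Shaeiri [9] with Pabbaraju's counting argument [15]. Only the treatment of several levels is added here.

**Lemma 3.1** *Let $d:Y^t\to\{0,\dots,t\}$ be such that $\{b:d(b)\le k\}$ has dimension at most $k$ for every $k$. Then some guessing scheme costs at most $d(b)$ on every $b$.*

**Proof:** A *line in direction $i$* is a subset of $Y^t$ obtained by fixing all coordinates but the $i$th. It suffices to assign lines to points lying on them, each line at most once, so that every $b$ receives $t-d(b)$ lines. By Hall's theorem this is possible if every $V\subseteq Y^t$ meets at least $\sum_{b\in V}(t-d(b))$ lines.

Fix $V$, and put $V_k=\{b\in V:d(b)\le k\}$. Let $F_k\subseteq\mathbb R^V$ be the span of the functions which depend on at most $k$ coordinates. We claim that $\dim F_k\ge|V_k|$. Otherwise some nonzero $\varphi$ supported on $V_k$ is orthogonal to $F_k$. Consider its marginals $\varphi_I(c)=\sum_{b:\,b_I=c}\varphi(b)$, and take a minimal $I$ with $\varphi_I\neq0$. Then $|I|>k$, and $\varphi_I$ sums to zero along every line of $Y^I$. Its support is thus a pseudo-cube in the restriction of $V_k$ to $I$, a contradiction.

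Build a basis of $\mathbb R^V$ in stages, adding functions of $k$ coordinates at stage $k$ until $F_k$ is spanned. The total number of coordinates used by the basis functions is
$$\sum_{k\ge0}(|V|-\dim F_k)\le\sum_{k\ge0}(|V|-|V_k|)=\sum_{b\in V}d(b).$$
The basis functions which do not use coordinate $i$ are independent and constant on lines in direction $i$. Their number is therefore at most the number of such lines meeting $V$. Summing over $i$ gives Hall's condition. ∎

The second lemma is the forward and backward martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy [1], stated for the realized leave-one-out losses.

**Lemma 3.2** *Let $A_t$ be rules of $q$ consecutive sizes $t$, let $v_1,v_2,\ldots$ be drawn from $P$, and let $\bar h$ be the average of the classifiers $h_t=A_t(v_1,\dots,v_{t-1})$. For any $\lambda>0$, with probability at least $1-2\delta$,*
$$\mathrm{er}_P(\bar h)\le\frac{e^\lambda}q\sum_t\frac{\Lambda_t(v_1,\dots,v_t)}t+\frac{2\ln(1/\delta)}{(1-e^{-\lambda})\,q}.$$

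**Proof:** Let $s_t=\mathrm{loss}(h_t,v_t)$. By convexity,
$$E(e^{-\lambda s_t}\mid v_1,\dots,v_{t-1})\le\exp\bigl(-(1-e^{-\lambda})\,\mathrm{er}_P(h_t)\bigr).$$
Let $\mathcal G_t$ be generated by the multiset $\{v_1,\dots,v_t\}$ and by $v_{t+1},v_{t+2},\ldots$. These $\sigma$-fields decrease with $t$. The loss $s_t$ is $\mathcal G_{t-1}$-measurable and $E(s_t\mid\mathcal G_t)=\Lambda_t/t$, so
$$E(e^{\lambda s_t}\mid\mathcal G_t)\le\exp\bigl((e^\lambda-1)\Lambda_t/t\bigr).$$
Iterate each inequality and apply Markov's inequality. With probability at least $1-2\delta$,
$$(1-e^{-\lambda})\sum_t\mathrm{er}_P(h_t)\le\lambda\sum_ts_t+\ln\frac1\delta\le(e^\lambda-1)\sum_t\frac{\Lambda_t}t+2\ln\frac1\delta .$$
Divide by $(1-e^{-\lambda})q$. ∎

## 4 From Unluckiness to a Hierarchy

Let $U$ pass the coin test at rate $\rho$. We cannot apply Lemma 3.1 to $U$ itself, since the labellings with $U=0$ may have dimension $m/2$ (see the fourth example in Section 6). Moreover, changing one input may destroy all the luck in a sample. We shall replace $U$ by a function $N$ with neither defect.

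Split the $3m$ examples into $z,z',z''\in Z^m$. Write $[a]$ for the point mass at $a\in Z$, and put $\mu_i=\frac12([z_i]+[z_i'])$. Given examples $v=(v_j)_{j\in J}$ with $|J|\le m$, choose a uniformly random injection $\iota:J\to[m]$ and define
$$f(v)=E_\iota\int w\;d(\nu_1\otimes\dots\otimes\nu_m),$$
where $\nu_{\iota(j)}=[v_j]$ for $j\in J$ and $\nu_i=\mu_i$ for all other $i$. Thus $f(v)$ is the mean of $w$ when $v$ is inserted into a random mixture of $z$ and $z'$.

Define $\Delta(v)$ in the same way, but with the signed measures $\nu_{\iota(j)}=[v_j]-\mu_{\iota(j)}$. A restriction of a uniform injection is uniform, so expanding the product gives
$$\Delta(v_J)=\sum_{K\subseteq J}(-1)^{|J\setminus K|}f(v_K).\tag{1}$$
Finally, for $v\in Z^t$ with $t\le m$, let
$$N(v)=\sum_{J\subseteq[t]}3^{-|J|}\,\Delta(v_J)^2 .$$
The function $N$ is determined by $z$ and $z'$. It is symmetric, and it cannot increase when examples are deleted. We show first that it is small on fresh data.

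**Lemma 4.1** *For every $P$, $\;E\,N(z'')\le1$.*

**Proof:** If $g$ is bounded and $a,a',a''$ are independent draws from $P$, then
$$E\Bigl(\frac{g(a)+g(a')}2\Bigr)^2+\frac13\,E\Bigl(g(a'')-\frac{g(a)+g(a')}2\Bigr)^2=E\,g(a)^2.\tag{2}$$
Indeed, the two terms on the left equal $(Eg)^2+\frac12\mathrm{Var}\,g$ and $\frac12\mathrm{Var}\,g$.

For $L\subseteq[m]$, let $D_L$ be the integral of $w$ against $[z''_i]-\mu_i$ in the coordinates $i\in L$ and $\mu_i$ in the others. Start from $E\,w(z)^2$ and apply (2) in each coordinate in turn, conditionally on the variables of all other coordinates. As in the Efron–Stein decomposition [6], each step splits every term in two, and we arrive at
$$\sum_{L\subseteq[m]}3^{-|L|}E\,D_L^2=E\,w(z)^2\le1 .$$
For fixed $\iota$, the integral defining $\Delta(z''_J)$ has the same law as $D_{\iota(J)}$. By Jensen's inequality, $E\,\Delta(z_J'')^2$ is at most the average of $E\,D_L^2$ over the sets $L$ of size $|J|$. Multiply by $3^{-|J|}$ and sum over $J\subseteq[m]$. ∎

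The next lemma is the central step. If $N$ is small on a pseudo-cube, then inserting its points at a small rate has a limited effect on $w$. The coin test says that inserting them with scrambled labels drives $w$ down quickly. We compare the two statements by letting the rate be complex, a device familiar from population recovery [16]. Put
$$\kappa=\frac1{2\pi}\int_{-\pi}^{\pi}(\cos\phi-\rho)_+\,d\phi=\frac{\sqrt{1-\rho^2}-\rho\arccos\rho}\pi\in(0,1/\pi).$$

**Lemma 4.2** *Fix $z,z'$ with $f(\emptyset)>0$. Let $\ell\le m$, $u\in X^\ell$ and $M\ge1$. If $N(u,b)\le M^2$ for all $b$ in some pseudo-cube $C\subseteq Y^\ell$, then*
$$\ell\le\frac6{\kappa^2}\ln\frac M{f(\emptyset)}.$$

**Proof:** Let $b$ be uniform on $C$ and put $v=(u,b)$. Given the other labels, each $b_i$ is uniform on at least two values. So for $K\subseteq[\ell]$, a fixed injection and a fixed mixture of $z$ and $z'$, inserting $v_K$ produces a sample scrambled on $|K|$ positions. The coin test gives
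$$0\le E_bf(v_K)\le\rho^{|K|}.$$
By (1), the following two expressions define the same polynomial in $\xi\in\mathbb C$:
$$G(\xi)=\sum_{J\subseteq[\ell]}\xi^{|J|}E_b\Delta(v_J)=\sum_{K\subseteq[\ell]}\xi^{|K|}(1-\xi)^{\ell-|K|}E_bf(v_K).$$
Let $\xi=re^{\mathrm i\phi}$. From the first expression, the Cauchy–Schwarz and Jensen inequalities give
$$|G(\xi)|\le\bigl(E_bN(v)\bigr)^{1/2}(1+3r^2)^{\ell/2}\le M\,e^{3\ell r^2/2}.$$
From the second, together with $|1-\xi|\le1-r\cos\phi+r^2/2$, we get
$$|G(\xi)|\le(|1-\xi|+\rho r)^\ell\le\exp\bigl(\ell r^2/2-\ell r(\cos\phi-\rho)\bigr).$$
Use the second bound where $\cos\phi>\rho$ and the first elsewhere. Then on the whole circle
$$\ln|G(re^{\mathrm i\phi})|\le\ln M+\tfrac32\ell r^2-\ell r(\cos\phi-\rho)_+ .$$
Since $\ln|G|$ is subharmonic, its value at 0 is at most its mean on the circle. As $G(0)=f(\emptyset)$,
$$\ln f(\emptyset)\le\ln M+\ell\bigl(\tfrac32r^2-\kappa r\bigr).$$
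Take $r=\kappa/3$. ∎

**Theorem 4.3** *Let $U:Z^m\to[0,\infty]$ pass the coin test at rate $\rho$. There is a learner which maps $3m$ examples $zz'z''$ to a deterministic classifier $h$ such that, for every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{er}_P(h)\le\frac{74}{\kappa^2}\cdot\frac{U(z)+\ln(4/\delta)}m .$$
*The learner depends only on $U$.*

**Proof:** Construct $N$ from $z$ and $z'$. For $m/2<t\le m$ and $(u,b)\in Z^t$, let $d(u,b)$ be the dimension of
$$\{b'\in Y^t:\ N(u,b')\le N(u,b)\}.\tag{3}$$
This is a symmetric function of the $t$ examples. If $\{b:d(u,b)\le k\}$ is nonempty, it is contained in the set (3) of its member with the largest $N$, so it has dimension at most $k$. Lemma 3.1 therefore supplies rules with $\Lambda_t\le d$. The learner forms the average $\bar h$ of Lemma 3.2 from these rules and the sample $z''$, and predicts the most probable label.

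The number $f(\emptyset)$ is the average of $w(z)$ over the swaps of $z$ with $z'$. By Lemmas 2.2 and 4.1, with probability at least $1-2\delta$,
$$f(\emptyset)\ge\delta e^{-U(z)}\qquad\text{and}\qquad N(z'')\le1/\delta .$$
Suppose that these hold and that $U(z)$ is finite. Let $(u,b)$ be a prefix of $z''$. Since deletion does not increase $N$, every restriction of every member of (3) has $N\le1/\delta$. Lemma 4.2 with $M=\delta^{-1/2}$ gives
$$d(u,b)\le d^*:=\kappa^{-2}\bigl(6U(z)+9\ln(1/\delta)\bigr).$$
Apply Lemma 3.2 conditionally on $z,z'$, with $\lambda=\ln2$ and $q\ge m/2$. With probability at least $1-4\delta$ overall,
$$\mathrm{er}_P(\bar h)\le\frac{4d^*+8\ln(1/\delta)}m\le\frac{24\,U(z)+37\ln(1/\delta)}{\kappa^2m},$$
where we used $\kappa^{-2}>8$. Double this bound and replace $\delta$ by $\delta/4$. ∎

We can now state the characterization.

**Corollary 4.4** *Let $B_m:Z^m\to[0,\infty]$, $m\ge1$, be arbitrary functions. The following are equivalent. In each, $z$ denotes the first $m$ examples, and the inequality is to hold with probability at least $1-\delta$ for all $m$, $P$ and $\delta$.*

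*(a) For some constants $c\in\mathbb N$ and $C$, there are learners on $cm$ examples whose error is at most $C(B_m(z)+\ln(2/\delta))/m$.*

*(b) For some constants $c\in\mathbb N$, $C$ and $\rho<1$, there are functions of $cm$ examples which pass the coin test at rate $\rho$ and whose value is at most $C(B_m(z)+\ln(2/\delta))$.*

**Proof:** Theorem 2.3 with $\lambda=1/2$ shows that (a) implies (b). Theorem 4.3 shows that (b) implies (a). In each case, divide $\delta$ equally between the hypothesis and the theorem. ∎

## 5 The Exact Constant

The constant in Theorem 4.3 is large. For two labels it can be brought to its best value, at the price of an arbitrarily small additive term and a larger multiple of $m$ examples. In this section $Y=\{0,1\}$, the function $U$ passes the test at rate $\rho\ge1/2$, and $\theta=2(1-\rho)$.

The proof conditions on observations until the labels are nearly independent, as in correlation rounding [17]. Because luck may be rare, the observations must be biased towards lucky subsamples. For $v\in Z^t$ put
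$$D(v)=-\ln E_T\,w(v_T),$$
where $T$ is uniform on $[t]^m$ and $v_T=(v_{T_1},\dots,v_{T_m})$.

**Lemma 5.1** *Let $0<\beta\le1/4$, let $k$ be an integer with $\ln(k\beta^4)\ge(2/\beta)\ln(1/\beta)$, and let $t\ge km/\beta^2$. There is a rule of size $t$ such that, for all $v$,*
$$\frac{\Lambda_t(v)}t\le\frac{D(v)}{\theta m}+\frac{5\beta}\theta .$$

**Proof:** Fix the inputs $u$. We need a guessing scheme meeting the bound on those $v=(u,b)$ with $D(v)\le\theta m$, since the others impose no constraint. By the minimax theorem, it suffices to meet the bound in expectation for each distribution of $b$ on these labellings.

Given $b$, draw $T^1,\dots,T^k$ independently, choosing $T\in[t]^m$ with probability proportional to $w(v_T)$. Let $O^j$ be the sequence of $m$ pairs (index, label) selected by $T^j$. The expected relative entropy of $T^j$ given $b$, with respect to the uniform law, is
$$K=E\,D(v)+E\ln w(v_{T^j})\le m.\tag{4}$$

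Reveal the $km$ pairs in order. The conditional probability that $b_i=1$ is a martingale in $[0,1]$, so its squared increments have total expectation at most 1. Fix a $j$ for which the increments during $O^j$ contribute at most $1/k$, on average over $i$. Put $\mathcal F=(O^1,\dots,O^{j-1})$. Let $\pi_i$ be the law of $b_i$ given $\mathcal F$, and let $\tilde\pi_i$ be this law with its probabilities clipped to $[\beta,1-\beta]$. Put $\eta_i=\min_a\tilde\pi_i(a)$ and $\bar\eta=\frac1t\sum_i\eta_i$.

Given $\mathcal F$, let $R$ be the law of $m$ independent pairs, each consisting of a uniform index $i$ and a label drawn from $\tilde\pi_i$. Such a label can be generated by taking its likelier value and, with probability $2\eta_i$, replacing it by a fair coin. The coin test thus gives $E_R\,w\le(1-\theta\bar\eta)^m$. By the variational formula for relative entropy,
$$E\ln w(v_{T^j})\le E\,\mathrm{KL}\bigl(\mathrm{law}(O^j\mid\mathcal F)\,\|\,R\bigr)-\theta m\,E\bar\eta.\tag{5}$$

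We bound this relative entropy by the chain rule. At step $l$, the *past* consists of $\mathcal F$ and the first $l-1$ pairs of $O^j$. Put $S=T^j_l$. Given the past, let $Q$ be the law of $(S,b_S)$ and let $p_i$ be the law of $b_i$. The $l$th term of the chain rule is
$$E\ln\frac{Q(S,b_S)}{t^{-1}p_S(b_S)}+E\ln\frac{p_S(b_S)}{\tilde\pi_S(b_S)}.\tag{6}$$
Let $K_l$ be the expected relative entropy of $S$ given $b$ and the past, with respect to the uniform law. Then $\sum_lK_l=K$. Data processing under $(b,S)\mapsto(S,b_S)$ bounds the first term of (6) by $K_l$.

Call $i$ *bad* if $|p_i(1)-\pi_i(1)|>\beta^2$. The ratio in the second term of (6) is always at most $1/\beta$, and it is at most $1+3\beta$ unless $S$ is bad. By the choice of $j$, an independent uniform index is bad with probability at most $1/(k\beta^4)$. Data processing applied to this event gives
$$\Pr(S\text{ is bad})\le\frac{K_l+\ln2}{\ln(k\beta^4)}.$$
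The second terms of (6) therefore sum to at most $3\beta m+2m\ln(1/\beta)/\ln(k\beta^4)\le4\beta m$. With (4) and (5), this yields
$$\theta m\,E\bar\eta\le E\,D(v)+4\beta m .$$

A predictor which knows $\mathcal F$ has average error at most $E\bar\eta$, and it remains to dispense with $\mathcal F$. The observations are independent given $b$, so the mutual informations satisfy
$$\sum_iI(b_i;\mathcal F\mid b_1,\dots,b_{i-1})=I(b;\mathcal F)\le k(K+m\ln2)\le2km.$$
By Pinsker's inequality, withholding $\mathcal F$ changes the conditional probability of $b_i=1$ given $b_1,\dots,b_{i-1}$ by at most $\sqrt{km/t}\le\beta$, in expectation and on average over $i$. Guessing the likelier value of $b_i$ given $b_1,\dots,b_{i-1}$ thus has average error at most $E\bar\eta+\beta$. This is the required scheme. ∎

**Theorem 5.2** *For every $\gamma\in(0,1)$ there is a number $c$, depending only on $\gamma$ and $\rho$, and a learner on $cm$ examples whose (randomized) classifier $h$ satisfies the following. For every $P$ and $\delta$, with probability at least $1-\delta$,*
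$$\mathrm{er}_P(h)\le\frac{U(z)+\ln(3/\delta)}{2(1-\rho)\,m}+\gamma,$$
*where $z$ denotes the first $m$ examples. The factor $1/(2(1-\rho))$ cannot be reduced.*

**Proof:** Put $\beta=\gamma\theta/12$, take $k$ as in Lemma 5.1, and let $n=\lceil k/\beta^2\rceil m$. Let $h$ be the average of Lemma 3.2 for the rules of Lemma 5.1 with $n<t\le2n$.

Let $W_t$ be the mean of $w(v_T)$ over those $T\in[t]^m$ with distinct entries. Such $T$ form a fraction at least $(1-m/t)^m\ge e^{-\beta m}$ of the total, so $D(v_1,\dots,v_t)\le\beta m-\ln W_t$. Lemma 2.2 gives $E(w(z)/W_t)\le1$. By the Jensen and Markov inequalities, with probability at least $1-\delta$ the average of $-\ln W_t$ over $t$ is at most $U(z)+\ln(1/\delta)$. The average of $\Lambda_t/t$ is then at most
$$a=\frac{U(z)+\ln(1/\delta)}{\theta m}+\frac{6\beta}\theta .$$
We may assume $a\le1$, and hence $\ln(1/\delta)\le m$. Lemma 3.2 with $\lambda=\beta$ gives
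$$\mathrm{er}_P(h)\le a+2\beta+\frac{4m}{\beta n}\le a+6\beta .$$
The total failure probability is at most $3\delta$, and the bound follows.

For the last assertion, let $w=(1-\theta)^{y_1+\dots+y_m}$, which passes at rate $\rho$. Let the labels be 1 with probability $\eta<1/2$, independently of the inputs, so that every classifier has error at least $\eta$. Since $Ew=(1-\theta\eta)^m$, some value $s$ has
$$e^{-s}\Pr(U=s)\ge(1-\theta\eta)^m/(m+1).$$
Take $\delta=\frac12\Pr(U=s)$ and let $m\to\infty$. A bound with factor $\alpha$ then implies $\eta\le-\alpha\ln(1-\theta\eta)+\gamma$. Letting $\gamma\to0$ and then $\eta\to0$ gives $\alpha\ge1/\theta$. ∎

In Theorem 2.3 we have $2(1-\rho)m=\lambda n$. So passing from a learner to a function $U$, and back by Theorem 5.2, multiplies the error by only $1/(1-\lambda)$ and adds $\gamma+O(\ln(2/\delta)/(\lambda n))$. In this sense the characterization is asymptotically exact.

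## 6 Examples of Functions which Pass the Test

In this section $Y=\{0,1\}$, and $\mathrm{Er}(b)$ is the number of positions at which $b\in\{0,1\}^m$ differs from the observed labels $y$.

### First Example

We begin with structural risk minimization over a hierarchy chosen after the inputs are known.

**Corollary 6.1** *For each $x\in X^m$ and $d\ge1$, let $H_d(x)\subseteq\{0,1\}^m$ be any set of VC dimension at most $d$. There is a learner on $3m$ examples, the first $m$ being $(x,y)$, such that for every $P$ and $\delta$, with probability at least $1-\delta$,*
$$\mathrm{er}_P(h)\le\frac Cm\Bigl(\min_{d,\ b\in H_d(x)}\bigl(\mathrm{Er}(b)+d\bigr)+\ln\frac4\delta\Bigr),$$
*where $C$ is an absolute constant.*

**Proof:** Let $U$ be $\ln 8$ times the minimum, and scramble a set $I$ of $j$ labels. By Sauer's lemma, $H_d(x)$ has at most $\sum_{i\le d}\binom ji\le4^d(5/4)^j$ restrictions to $I$. If $e$ is the number of errors of one restriction on $I$, then $E\,8^{-e}=(9/16)^j$. Hence
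$$E\,w\le\sum_{d\ge1}8^{-d}\,4^d\,(5/4)^j(9/16)^j=(45/64)^j .$$
Apply Theorem 4.3. ∎

Now let $L$ be any luckiness function in the sense of [19]. The level $\ell(x,g)$ of a hypothesis $g$ is the number of dichotomies of $x$ realized by hypotheses at least as lucky as $g$. These sets of dichotomies are nested, and we take $H_d(x)$ to be the largest one of VC dimension at most $d$, if there is one. The learner's error is then
$$O\Bigl(\frac{\mathrm{Er}(g(x))+\ln\ell(x,g)+\ln(4/\delta)}m\Bigr)$$
simultaneously for all $g$. Here $\ln\ell(x,g)$ may be replaced by the VC dimension of the set it counts. Compared with Theorem 5.5 of [19], there is no smoothness condition, the level is measured on the single sample, and the additional factor $\log m$ queried in that paper is absent.

### Second Example

Let any procedure, such as a clustering or embedding method, map the inputs $x_1,\dots,x_m$ jointly to points $\psi_1,\dots,\psi_m$ in the unit ball of a Hilbert space. It need not be stable, nor be defined on new inputs. If $j$ of these points are shattered with margin $\tau$ by unit vectors, then $j\tau\le E\|\sum\pm\psi_i\|\le\sqrt j$ for random signs, so $j\le\tau^{-2}$. By Corollary 6.1, an observed margin $\tau$ yields error $O((\tau^{-2}+\ln(4/\delta))/m)$.

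### Third Example

Let $\pi_x$ be a prior on $\{0,1\}^m$ which depends arbitrarily on $x$. The function $w=\sum_b\pi_x(b)e^{-\lambda\mathrm{Er}(b)}$ passes at rate $(1+e^{-\lambda})/2$, because each $e^{-\lambda\mathrm{Er}(b)}$ does. Theorem 5.2 bounds the learner's error by
$$\min_Q\frac{\lambda\,E_{b\sim Q}\mathrm{Er}(b)+\mathrm{KL}(Q\|\pi_x)+\ln(3/\delta)}{(1-e^{-\lambda})\,m}+\gamma .$$
The first term is the linear form of Catoni's bound [3], with no restriction on how the prior uses the inputs. For $\lambda=\infty$, $w$ is the prior volume of the version space, the quantity discussed at the end of [19].

### Fourth Example

The test also admits luck that is not explained by a small set of labellings. Suppose each label is predicted from at most $s$ other labels, whose positions are chosen from $x$ in any way. Such local rules go back to Rogers and Wagner [18]. Let $U$ count the wrong predictions. Every set $I$ contains at least $|I|/(2s+1)$ positions none of which consults another. Given the remaining labels, these are mispredicted independently with probability $1/2$, so $U$ passes at rate $((1+e^{-1})/2)^{1/(2s+1)}$. If the points are paired and each copies its partner, then $U=0$ on a set of dimension $m/2$.

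The lucky labellings need not even admit a good guessing scheme. Divide $m=s^2$ positions into $s$ blocks of size $s$. Let $V$ consist of the labellings with a single 1 in each block, except that one block may have none. A subcube of dimension $j$ contains at most $(j+1)3^{j/3}$ members of $V$: there are at most $j+1$ choices concerning the empty block, and positive integers with sum $j$ have product at most $3^{j/3}$. Hence the function equal to 1 on $V$ and $\infty$ elsewhere passes at rate $0.9$. Yet every member of $V$ has $s$ neighbours in $V$, so every scheme costs at least $\sqrt m/2$ on some member.

## 7 A Lower Bound on the Number of Extra Examples

The extra examples are needed even when the hierarchy contains just one labelling. The construction hides the labels in the inputs by additive secret sharing.

**Theorem 7.1** *For every $m$ there are a finite set $X$ and a map $g:X^m\to\{0,1\}^m$ with the following property. For every $r\ge0$ and every learner on $m+r$ examples, there is a distribution under which, with probability at least $2^{-r}/(12m^2)$, the first $m$ examples satisfy $y=g(x)$ and the learner's error is at least $1/16$.*

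**Proof:** Each example has an index, which is $*$ with probability $1/2$ and otherwise uniform in $\mathbb Z_{2m}$. Let $T$ be the set of indices other than $*$ among the first $m$ examples. Choose a size and a sum modulo $2m$ which $T$ has jointly with probability at least $1/(2m(m+1))\ge1/(4m^2)$. Let $\mathcal S$ be the family of sets with this size and sum. No two of its members differ by the exchange of a single element.

Choose labels $\tau\in\{0,1\}^{\mathbb Z_{2m}}$ uniformly. Independently for each $F\in\mathcal S$, choose shares $s_{F,i}\in\{0,1\}^F$, $i\in F$, uniformly subject to their sum modulo 2 being $\tau_{|F}$. Index $i$ has input $(i,(s_{F,i})_{F\ni i})$ and label $\tau_i$. Index $*$ has input $*$ and label 0. This defines a random distribution $P$ on a fixed finite set. When $T\in\mathcal S$, the map $g$ recovers the labels by adding the shares of $T$. Elsewhere $g$ is arbitrary.

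With probability at least $2^{-r}/(4m^2)$, we have $T\in\mathcal S$ and the last $r$ indices all equal $*$. Condition on such a sequence of indices, and take $i\in\mathbb Z_{2m}\setminus T$. The only member of $\mathcal S$ contained in $T\cup\{i\}$ is $T$. For every other $F$, the shares held by $T\cup\{i\}$ are incomplete, and so are uniform and independent of $\tau$. Thus $\tau_i$ is independent of the training sample together with the input of index $i$.

The learner's average loss over these indices $i$ therefore has mean $1/2$, and is at least $1/4$ with probability at least $1/3$. These indices carry mass at least $1/4$. The claim holds on average over $P$, and hence for some $P$. ∎

The function equal to 0 when $y=g(x)$ and $\infty$ otherwise passes at rate $1/2$. So a general bound of the form $C(U+\ln(4/\delta))/m$ requires
$$r\ge\frac m{12\,C}-\log_2(48m^2).$$

## 8 Conclusions

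Up to constant factors in the error and the sample size, the bounds that learners can attain are exactly those which dominate a function passing the coin test. No regularity in the inputs is needed. What probable smoothness provides in addition is a guarantee for the lucky hypotheses themselves, from the original sample alone, and Theorem 7.1 shows that some such condition is needed to do without further data.

Three questions remain. Our learners take exponential time, and we do not know whether an efficiently computable $U$ yields an efficient learner with $O(m)$ examples. We do not know whether the additive term in Theorem 5.2 can be replaced by a factor $1+\gamma$ while the sample size stays linear. Finally, the optimal agnostic excess error is now known for a fixed class [14], and Corollary 6.1 suggests asking whether it too can be attained over arbitrary data-dependent hierarchies.
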